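\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\GU}{\mathrm{Gap}_{\mathrm{U}}}
\newcommand{\GL}{\mathrm{Gap}_{\mathrm{L}}}
\newcommand{\Sc}{S^{\mathrm{c}}}

\begin{document}

\title{Stability and Equality in Fractional Subadditivity: Short Proofs by a Modular Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jakhar, Kurri, Chillara, and Prabhakaran (2025) studied when the fractional subadditivity inequalities for a submodular function $f$ with $f(\emptyset)=0$ are tight or nearly tight, for positively weighted families that separate every two indices. For a fractional partition, a small gap forces $f$ to be nearly modular, and the gap vanishes exactly when $f$ is modular. For non-decreasing $f$, they also found the equality cases for fractional coverings and packings with rational weights. We give short, self-contained proofs of these results. Once the greedy modular function is subtracted from $f$, the stability bound is a single application of fractional subadditivity to a subfamily. The equality conditions all follow together, without the stability bound, because the zeros of a non-negative submodular function are closed under unions and intersections. The proof also removes the requirement that the weights be rational.
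\end{abstract}

\section{Introduction}
A set function is submodular when an element contributes no more to a set than it does to any subset of that set~\cite{Fujishige05}. Entropy is the standard example in information theory. Two of its basic inequalities, those of Han~\cite{Han78} and Shearer~\cite{ChungGFS86}, are instances of \emph{fractional subadditivity}, which bounds the value of a submodular function on the ground set by a weighted sum of its values on subsets~\cite{Feige06,MadimanT10}. Madiman and Tetali~\cite{MadimanT10} paired this upper bound with a lower bound.

Jakhar \emph{et al.}~\cite[Theorems~3 and~4]{JakharKCP25} proved a stability theorem and an equality theorem for these two bounds. Their proof of stability, like that of Ellis \emph{et al.}~\cite[Lemma~9]{EllisFKY16} for entropy, reworks the chain-rule proof of Shearer's lemma~\cite{Radhakrishnan03}. It splits the family in two, expands each part with a different conditioning, and recombines the double sums. Ellis \emph{et al.}~\cite[Remark~13]{EllisFKY16} also indicate a second route, which applies twice a stronger inequality that Balister and Bollob\'as~\cite{BalisterB12} obtained by compression. In~\cite{JakharKCP25}, equality for fractional partitions is deduced from stability. Coverings take considerably more work: denominators are cleared, the covering is trimmed to a uniform one, indices that have become inseparable are merged, and a further lemma undoes the merging. The equality theorem has since been used in~\cite{JakharKCP26a,JakharKCP26b,JakharKCP26c}, and we know of no other proof of it in full.

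In this note, we prove both theorems by first subtracting a modular function. As in~\cite{JakharKCP25}, the function vanishes on the empty set, the weights are positive, and the family separates every two indices. The contributions are the following.
\begin{itemize}[leftmargin=*]
\item We show that the stability bound for fractional partitions is an instance of the inequality that it refines. After the subtraction, one discards the sets containing a given index and applies fractional subadditivity to the others (Theorem~\ref{thm:stab}).
\item We obtain the equality conditions for fractional partitions and, for non-decreasing functions, for coverings and packings, by one argument that uses neither the stability bound nor any modification of the family (Theorem~\ref{thm:eq}). The weights may be irrational.
\item We record the resulting equality conditions for entropy and relative entropy on finite alphabets (Corollaries~\ref{cor:ent} and~\ref{cor:rel}).
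\end{itemize}
Appendices~\ref{app:lemma}--\ref{app:eq} contain the complete proofs of the two theorems, starting from the definition of submodularity.

\section{Preliminaries}\label{sec:prelim}
\textit{Notation}: We write $[a:b]$ for the set of integers $j$ with $a\le j\le b$, so that $[1:0]=\emptyset$, and $\Sc$ for $[1:n]\setminus S$. A family $\F$ is a finite list of subsets of $[1:n]$, possibly with repeats.

\begin{definition}[Submodular and Modular Functions~\cite{Fujishige05}]
Let $f:2^{[1:n]}\to\mathbb{R}$ satisfy $f(\emptyset)=0$. It is submodular if
\begin{align}
f(A)+f(B)\ge f(A\cup B)+f(A\cap B)
\end{align}
for all $A,B$, and modular if $f(A)=\sum_{j\in A}f(\{j\})$ for all $A$. It is non-decreasing if $f(A)\le f(B)$ whenever $A\subseteq B$, and non-increasing if $-f$ is non-decreasing.
\end{definition}

\begin{definition}[Fractional Covering, Packing, and Partition~\cite{MadimanT10}]
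Given weights $\lambda:\F\to(0,\infty)$, the degree of an index $j$ is $d_j=\sum_{S\in\F:j\in S}\lambda(S)$. We call $\lambda$ a fractional covering if all $d_j\ge1$, a fractional packing if all $d_j\le1$, and a fractional partition if all $d_j=1$.
\end{definition}

With $f(S|\Sc)=f([1:n])-f(\Sc)$, the gaps in the two bounds of~\cite{MadimanT10} are
\begin{align}
\GU(f,\F,\lambda)&=\sum_{S\in\F}\lambda(S)f(S)-f([1:n]),\label{eq:gu}\\
\GL(f,\F,\lambda)&=f([1:n])-\sum_{S\in\F}\lambda(S)f(S|\Sc).
\end{align}
The failure of modularity at an index $i$ is measured by
\begin{align}
\Delta_i(f)=f(\{i\})+f([1:n]\setminus\{i\})-f([1:n]).
\end{align}

A lower gap is the upper gap of another function, with the same family and weights. Put $f^*(S)=f(\Sc)-f([1:n])$, which is the usual dual function~\cite{Fujishige05} up to sign. Complementation exchanges unions and intersections, so $f^*$ is submodular when $f$ is. Substitution gives $f^*(\emptyset)=0$, $f^{**}=f$, and
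\begin{align}\label{eq:reflect}
\begin{split}
\GL(f,\F,\lambda)&=\GU(f^*,\F,\lambda),\\
\Delta_i(f)&=\Delta_i(f^*).
\end{split}
\end{align}
If $f$ is non-decreasing, then $f^*$ is non-increasing. If either function is modular, then $f^*=-f$.

The modular function that we subtract is the greedy one of Edmonds~\cite{Edmonds70} and Shapley~\cite{Shapley71}; for entropy, see also~\cite[Theorem~4]{BalisterB12}. The next lemma restates its classical properties.

\begin{lemma}\label{lem:shift}
Let $f:2^{[1:n]}\to\mathbb{R}$ be submodular with $f(\emptyset)=0$. Put $m_j=f([1:j])-f([1:j-1])$ and $g(S)=f(S)-\sum_{j\in S}m_j$. Then $g$ is submodular, $g([1:j])=0$ for $j\in[0:n]$, and
\begin{align}\label{eq:drop}
g(S)\ge g(S\setminus\{\max S\})\ge0\quad\text{for all }S\ne\emptyset.
\end{align}
Moreover, for every family $\F$ and all weights $\lambda$,
\begin{align}\label{eq:id}
\GU(f,\F,\lambda)=\sum_{S\in\F}\lambda(S)g(S)+\sum_{j=1}^n(d_j-1)m_j.
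\end{align}
\end{lemma}

Fractional subadditivity, in the following form, can be read off from~\eqref{eq:id}.

\begin{theorem}[{see \cite[Corollary~I]{MadimanT10}}]\label{thm:mt}
Let $f:2^{[1:n]}\to\mathbb{R}$ be submodular with $0=f(\emptyset)\le f([1:1])\le\dots\le f([1:n])$. Then every fractional covering $\alpha$ on a family $\F$ satisfies $\sum_{S\in\F}\alpha(S)f(S)\ge f([1:n])$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:lemma}.

\section{Stability and Equality Conditions}\label{sec:main}
From here on, $n\ge2$ and we assume the following.
\begin{enumerate}[leftmargin=*]
\item The family $\F$ is \emph{separating}: for any two distinct indices, some member of $\F$ contains exactly one of them.
\item The weights are positive real numbers.
\end{enumerate}
These are the standing assumptions of~\cite[Section~III]{JakharKCP25}, except that we allow $[1:n]\in\F$. For the weights $\lambda$ under discussion and $i\ne j$, let
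\begin{align}
\sigma_{ij}=\sum_{S\in\F:\,i\in S,\,j\notin S}\lambda(S),\qquad \sigma=\min_{i\ne j}\sigma_{ij}.
\end{align}
Since $\sigma_{ji}+\sigma_{ij}>0$ and $\sigma_{ji}-\sigma_{ij}=d_j-d_i$, we have
\begin{align}\label{eq:sep}
d_i\le d_j\ \Longrightarrow\ \sigma_{ji}>0.
\end{align}

We start with the stability theorem.

\begin{theorem}[{\cite[Theorem~3]{JakharKCP25}}]\label{thm:stab}
Let $f:2^{[1:n]}\to\mathbb{R}$ be submodular with $f(\emptyset)=0$, and let $\gamma$ be a fractional partition on a separating family $\F$. Then $\sigma>0$. If at least one of $\GU(f,\F,\gamma)$ and $\GL(f,\F,\gamma)$ is at most $\varepsilon$, then
\begin{align}
\Delta_i(f)\le\frac{\varepsilon}{\sigma}\quad\text{for all }i\in[1:n].
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:stab}. With $i$ placed first in Lemma~\ref{lem:shift}, the quantity $\Delta_i(f)$ is the value of $g$ on the remaining indices. The members of $\F$ that avoid $i$ cover each of those indices with weight at least $\sigma$, so Theorem~\ref{thm:mt} bounds that value.

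\begin{remark}
Singling out the sets that avoid $i$ is an idea of Ellis \emph{et al.}~\cite{EllisFKY16}. For entropy, the increments $g([2:j])-g([2:j-1])$ are, up to relabeling, the conditional mutual informations in their calculation. The gain from the subtraction is that the sets containing $i$ can simply be dropped, and that Theorem~\ref{thm:mt} can be used as it stands. The covering step is also an instance, after complementation, of a sampling lemma of Buchbinder \emph{et al.}~\cite{BuchbinderFNS14} for non-negative submodular functions, which we do not need.
\end{remark}

\begin{example}[The constant is optimal for every $\F$ and $\gamma$]
Choose $i\ne j$ with $\sigma_{ij}=\sigma$. Let $f(S)=1$ if $S$ meets $\{i,j\}$, and $f(S)=0$ otherwise. This function is submodular, both of its gaps equal $\sigma$, and $\Delta_i(f)=1$.
\end{example}

We turn to exact equality. Parts 1) and 2) below are~\cite[Theorem~4]{JakharKCP25}, where $\alpha$ and $\beta$ are required to be rational. Part 3) is the packing statement of part 2) written for $f^*$.

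\begin{theorem}\label{thm:eq}
Let $f:2^{[1:n]}\to\mathbb{R}$ be submodular with $f(\emptyset)=0$, and let $\F$ be a separating family. Below, $\gamma$, $\alpha$, and $\beta$ denote a fractional partition, covering, and packing on $\F$, with positive real values.
\begin{enumerate}[leftmargin=*]
\item Each of $\GU(f,\F,\gamma)$ and $\GL(f,\F,\gamma)$ vanishes if and only if $f$ is modular.
\item If $f$ is non-decreasing, then each of $\GU(f,\F,\alpha)$ and $\GL(f,\F,\beta)$ vanishes if and only if $f$ is modular and
\begin{align}\label{eq:null}
f(Z)=0\quad\text{for all }Z\subseteq\{j:d_j\ne1\},
\end{align}
the degrees being those of $\alpha$ or of $\beta$, respectively.
\item If $f$ is non-increasing, then $\GU(f,\F,\beta)$ vanishes if and only if $f$ is modular and \eqref{eq:null} holds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eq}. A zero gap makes every member of $\F$ a zero of $g$. We then use the standard fact that the minimizers of a submodular function are closed under unions and intersections~\cite{Fujishige05}.

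\begin{remark}
For a covering or a packing, every member that contains $j$ may also contain some other index $i$. Then $\sigma=0$, so no stability bound in terms of $\sigma$ can give Theorem~\ref{thm:eq}, and the members of $\F$ alone do not intersect down to $\{j\}$. By~\eqref{eq:sep}, however, such an $i$ has larger degree than $j$. If the indices are listed by increasing degree, then $i$ is removed by the set $[1:j]$, which is always a zero of $g$. This choice of order replaces the clearing of denominators, the trimming, and the merging in~\cite[Appendices~C and~D]{JakharKCP25}.
\end{remark}

Jakhar \emph{et al.}~\cite[Remark~1]{JakharKCP25} also note a version of Theorem~\ref{thm:stab} for coverings and packings. The same method gives it, as shown in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:cover}
Let $f$ be as in Theorem~\ref{thm:mt}, let $i\in[1:n]$, and let $\lambda$ be weights on $\F$ with $\sigma>0$. Then $\sigma\Delta_i(f)\le\GU(f,\F,\lambda)$ if $\lambda$ is a fractional covering, and $\sigma\Delta_i(f)\le\GL(f,\F,\lambda)$ if $\lambda$ is a fractional packing.
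\end{proposition}

\begin{remark}
The chain of inequalities assumed of $f$ must start at $f(\emptyset)$. For $n=2$, take $f(\{1\})=f(\{1,2\})=-1$ and $f(\{2\})=1$, with weights $2$ on $\{1\}$ and $1$ on $\{2\}$. The upper gap is then $0$, while $\sigma\Delta_1(f)=1$.
\end{remark}

\section{Implications for Entropy and Relative Entropy}
Let $X_1,\dots,X_n$ take values in a finite alphabet and have joint distribution $P$. As before, $\F$ is separating and the weights are positive reals. The corollaries below are proved in Appendix~\ref{app:cor}.

\subsection{Implications for Entropy}
The following extends part 2) of~\cite[Corollary~2]{JakharKCP25} to real weights.

\begin{corollary}\label{cor:ent}
Let $\alpha$ be a fractional covering and $\beta$ a fractional packing. Each of the sums $\sum_{S\in\F}\alpha(S)H(X_S)$ and $\sum_{S\in\F}\beta(S)H(X_S|X_{\Sc})$ equals $H(X_{[1:n]})$ if and only if $X_1,\dots,X_n$ are independent and $X_j$ is almost surely constant whenever the corresponding degree $d_j$ differs from $1$.
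\end{corollary}

\subsection{Implications for Relative Entropy}
Let $Q$ be a product distribution with $D(P\|Q)<\infty$, and write $P_S$ and $Q_S$ for the marginals on $S$.

\begin{corollary}\label{cor:rel}
For a fractional packing $\beta$, we have $\sum_{S\in\F}\beta(S)D(P_S\|Q_S)=D(P\|Q)$ if and only if $P$ is a product distribution and $P_j=Q_j$ whenever $d_j<1$.
\end{corollary}

\begin{remark}
Part 2) of~\cite[Corollary~3]{JakharKCP25} states the analogue for coverings. Packings are needed here, because $-D(P_S\|Q_S)$ is non-increasing in $S$. For instance, let $X_1=X_2$ be uniform on $\{0,1\}$ and let $Q$ be uniform on $\{0,1,2,3\}^2$. Each marginal divergence is one bit and $D(P\|Q)$ is three bits. The covering with weights $2$ on $\{1\}$ and $1$ on $\{2\}$ thus gives equality, although $P$ is not a product distribution. This does not affect Theorems~3 and~4 of~\cite{JakharKCP25}.
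\end{remark}

\appendices

\section{Proofs of Lemma~\ref{lem:shift} and Theorem~\ref{thm:mt}}\label{app:lemma}
Subtracting a modular function preserves submodularity, and $g([1:j])=0$ because $m_1+\dots+m_j=f([1:j])$. For $S\ne\emptyset$ and $j=\max S$, submodularity gives
\begin{align*}
g(S)+\underbrace{g([1:j-1])}_{=0}\ge\underbrace{g([1:j])}_{=0}+g(S\setminus\{j\}).
\end{align*}
Repeating this down to the empty set proves~\eqref{eq:drop}. Substituting $f(S)=g(S)+\sum_{j\in S}m_j$ into~\eqref{eq:gu} gives~\eqref{eq:id}.

In Theorem~\ref{thm:mt} we have $m_j\ge0$ and $d_j\ge1$ for all $j$, so every term on the right of~\eqref{eq:id} is non-negative.\hfill$\square$

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
All degrees are equal, so $\sigma>0$ by~\eqref{eq:sep}. By~\eqref{eq:reflect} and relabeling, it suffices to treat the upper gap and $i=1$. Let $g$ be as in Lemma~\ref{lem:shift}. Then
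\begin{align}
\GU(f,\F,\gamma)&\ge\sum_{S\in\F:\,1\notin S}\gamma(S)g(S)\label{eq:s1}\\
&\ge\sigma\,g([2:n])=\sigma\Delta_1(f).\label{eq:s2}
\end{align}
Here \eqref{eq:s1} follows from~\eqref{eq:id} and $g\ge0$. The inequality in~\eqref{eq:s2} is Theorem~\ref{thm:mt} for $g$ on the ground set $[2:n]$. That theorem applies because $0\le g([2:2])\le\dots\le g([2:n])$ by~\eqref{eq:drop}, and the weights $\gamma(S)/\sigma$ on the sets avoiding $1$ give each $j\in[2:n]$ degree $\sigma_{j1}/\sigma\ge1$. The final equality holds because $m_2+\dots+m_n=f([1:n])-f(\{1\})$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}
By~\eqref{eq:reflect}, the statements on lower gaps in parts 1) and 2) are the statements on upper gaps in parts 1) and 3), applied to $f^*$. We treat the three upper gaps together, noting that \eqref{eq:null} is automatic for a fractional partition. Relabel so that $d_1\le\dots\le d_n$, and take $m_j$ and $g$ from Lemma~\ref{lem:shift}. In each part, the hypotheses give $(d_j-1)m_j\ge0$ for all $j$.

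Suppose that the gap is zero. The terms of~\eqref{eq:id} are non-negative, so they all vanish. In particular, every member of $\F$ is a zero of $g$. If $A$ and $B$ are zeros of $g$, then so are $A\cup B$ and $A\cap B$, because $g\ge0$ and
\begin{align*}
g(A\cup B)+g(A\cap B)\le g(A)+g(B)=0.
\end{align*}
Fix $j$. For each $i<j$, \eqref{eq:sep} provides $S_i\in\F$ containing $j$ but not $i$. Hence
\begin{align*}
\{j\}=[1:j]\cap S_1\cap\dots\cap S_{j-1}
\end{align*}
is a zero of $g$. Taking unions shows that $g\equiv0$. Thus $f$ is modular with $f(\{j\})=m_j$, and $(d_j-1)m_j=0$ gives~\eqref{eq:null}.

Conversely, if $f$ is modular, then $g\equiv0$ and $m_j=f(\{j\})$. Under~\eqref{eq:null}, every term on the right of~\eqref{eq:id} is then zero.\hfill$\square$

\section{Proof of Proposition~\ref{prop:cover}}\label{app:prop}
The hypothesis depends on the labeling, so we keep the labeling fixed. Take $m_j\ge0$ and $g$ from Lemma~\ref{lem:shift}. For a covering, \eqref{eq:id} shows that the upper gap is at least $\sum_S\lambda(S)g(S)$. For a packing, the identity $f(S|\Sc)=\sum_{j\in S}m_j-g(\Sc)$ shows in the same way that the lower gap is at least $\sum_S\lambda(S)g(\Sc)$.

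The submodular function $g^*(S)=g(\Sc)$ vanishes on the initial segments of the reversed order. Lemma~\ref{lem:shift} in that order therefore leaves it unchanged, so it satisfies~\eqref{eq:drop} with $\min$ in place of $\max$. Hence Theorem~\ref{thm:mt} applies on $T=[1:n]\setminus\{i\}$ to $h=g$ in the usual order and to $h=g^*$ in the reversed order. It gives
\begin{align}
\sum_{S\in\F:\,i\notin S}\lambda(S)h(S)&\ge\sigma h(T),\label{eq:p1}\\
\sum_{S\in\F:\,i\in S}\lambda(S)h(\Sc)&\ge\sigma h(T),\label{eq:p2}
\end{align}
since the subsets of $T$ in these two sums cover each $j\in T$ with weights $\sigma_{ji}$ and $\sigma_{ij}$, respectively. Adding \eqref{eq:p1} for $g$ to \eqref{eq:p2} for $g^*$ yields
\begin{align*}
\sum_{S\in\F}\lambda(S)g(S)\ge\sigma\bigl(g(T)+g(\{i\})\bigr)=\sigma\Delta_i(f).
\end{align*}
Exchanging $g$ and $g^*$ gives the same lower bound for $\sum_S\lambda(S)g(\Sc)$.\hfill$\square$

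\section{Proofs of Corollaries~\ref{cor:ent} and~\ref{cor:rel}}\label{app:cor}
The function $S\mapsto H(X_S)$ is submodular and non-decreasing, and it is modular exactly when the variables are independent. Also, $H(X_j)=0$ exactly when $X_j$ is almost surely constant. Corollary~\ref{cor:ent} is therefore part 2) of Theorem~\ref{thm:eq}.

Since $Q$ is a product distribution,
\begin{align*}
-D(P_S\|Q_S)=H(X_S)+\sum_{j\in S}\mathbb{E}_P[\log Q_j(X_j)].
\end{align*}
This function differs from entropy by a modular function. So it is submodular, and it is modular exactly when $P$ is a product distribution. It is non-increasing by the data processing inequality, and it vanishes on $\{j\}$ exactly when $P_j=Q_j$. Corollary~\ref{cor:rel} is therefore part 3) of Theorem~\ref{thm:eq}.\hfill$\square$

\end{document}
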